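# Compounding Error in Exact Simulators: How Much Context a Markov Environment Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic model is usually implemented as a deterministic function of the state and of random noise. We ask how fast two runs of such a simulator must separate when they share their noise and start from nearby states. For dynamics on $\mathbb R^d$ that are $K$-Lipschitz in the Wasserstein metric, and simulators that see the last $k$ steps, we prove that the optimal worst-case growth factor per step is $K\cdot\Theta(\sqrt d)^{1/(k+1)}$. In particular, some environments contract distributions by a factor $O(d^{-1/4})$ at every step, and yet every exact one-step simulator of them amplifies perturbations exponentially. We derive the context length needed for stable simulation and give consequences for approximate models and sampled returns.

## 1 Introduction

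Model-based reinforcement learning relies on rollouts, in which a small error can grow with every step. Asadi, Misra and Littman (2018) related this growth to Lipschitz continuity. They represent stochastic dynamics by a *Lipschitz model class*, a state-independent distribution over deterministic Lipschitz maps. They show that if the maps have constant $K$, then the induced transition function has constant $K$ in the Wasserstein metric. Stable components therefore give stable dynamics.

This paper is about the converse. If the dynamics are stable, can they be built from stable components?

The answer matters whenever noise is reused across rollouts, as in policy search with fixed random numbers (Ng and Jordan, 2000) and counterfactual evaluation (Oberst and Sontag, 2019). Some regret analyses assume a Lipschitz representation outright (Tiapkin et al., 2023). In practice, rollouts with fixed noise can be chaotic (Parmas et al., 2018). When the environment is contractive, one would expect a well-chosen and well-regularized model to avoid this.

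We show that no model of bounded context can avoid it in general, and we determine how much growth is necessary. Suppose that the states lie in $\mathbb R^d$, the dynamics are $K$-Lipschitz, and the simulator sees the last $k$ steps. The best growth factor per step that can be guaranteed is
$$K\cdot\Theta(\sqrt d)^{1/(k+1)},$$
with absolute constants inside $\Theta$. This has two consequences.

- For one-step simulators, stability can be guaranteed only up to $K\asymp d^{-1/4}$. The lower bound covers every distribution over deterministic maps, continuous or not, and it applies to models with no error at all.
- A fully observed Markov environment can require a non-Markov simulator. For a fixed $K<1$, the necessary and sufficient context length is $\frac{\log d}{2\log(1/K)}+O(1)$.

The upper bound alternates two ways of coupling transitions. The lower bound builds an environment from locally testable error-correcting codes. Theorems are proved in the main text and lemmas in the appendix.

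## 2 Background

We consider MDPs with a compact state space $\mathcal S\subset\mathbb R^d$, a countable action set, and a transition function $T$. The norm $\|\cdot\|$ is Euclidean. The letters $c$ and $C$ denote positive absolute constants.

Binary strings are treated both as vectors over $\mathbb F_2$ and as Euclidean points. We write $|x|$ for Hamming weight, so that $|x-y|=\|x-y\|^2$ on binary strings.

### 2.1 Lipschitz Dynamics

The Wasserstein distance $W(\mu,\nu)$ is the least value of $\mathbb E\|U-V\|$ over couplings with $U\sim\mu$ and $V\sim\nu$. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

**Definition 1.** An MDP is *$K$-Lipschitz* if $W\big(T(\cdot\mid s,a),T(\cdot\mid s',a)\big)\le K\|s-s'\|$ for all $s,s',a$.

### 2.2 Tools

We use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. We also use four known facts.

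**Fact 1** (Charikar et al., 1998). Draw centers independently and uniformly from a ball containing the $r$-neighborhood of $\mathcal S$. Assign each state to the first center at distance less than $r/2$. The resulting partition is almost surely finite, and it separates $u$ from $v$ with probability at most $C\sqrt d\,\|u-v\|/r$.

**Fact 2** (Angel and Spinka, 2019; Li and Anantharam, 2019; after Kleinberg and Tardos, 2002). Let $\eta_i$ be independent standard exponential variables. For a probability vector $\mu$, the index $\arg\min_i\eta_i/\mu_i$ has law $\mu$. The indices for $\mu$ and $\nu$ differ with probability at most $\sum_i|\mu_i-\nu_i|$.

**Fact 3** (two-function hypercontractivity; O'Donnell, 2014, Section 10.1). Let $z$ be a uniform binary string. Let $z'$ flip each of its bits independently with probability $(1-\rho)/2$, where $\rho\in[0,1]$. If $A$ and $B$ are sets of density $\alpha$, then $\Pr(z\in A,\ z'\in B)\le\alpha^{2/(1+\rho)}$.

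**Fact 4** (Dinur et al., 2022; see also Panteleev and Kalachev, 2022). There is an integer $b$ with the following property. For every large enough $d$, there are $m\in[d/b,d]$ and $H\in\mathbb F_2^{d\times m}$ whose kernel $\mathcal C$ satisfies:

1. $\dim\mathcal C\ge m/b$;
2. every nonzero word of $\mathcal C$ has weight at least $m/b$;
3. $\frac1b\min_{\omega\in\mathcal C}|x-\omega|\le|Hx|\le b|x|$ for all $x\in\mathbb F_2^m$.

This is Theorem 1.1 of Dinur et al., stated for their construction. The matrix $H$ lists the defining parity checks and is padded with zero rows. Each bit occurs in boundedly many checks, and successive block lengths have bounded ratio.

## 3 Simulators with Context

**Definition 2.** A *simulator with context $k\ge1$* consists of a random seed $\zeta$, i.i.d. noises $\xi_0,\xi_1,\dots$ independent of $\zeta$, and measurable functions $f_t$. It generates states by
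$$X_{t+1}=f_t\big(\zeta;\ X_{t-k+1:t},\ a_{t-k+1:t},\ \xi_{t-k+1:t}\big),$$
with negative indices omitted. It is *$\Delta$-accurate* if, whenever all arguments other than $\xi_t$ are fixed, the law of the output is within Wasserstein distance $\Delta$ of $T(\cdot\mid X_t,a_t)$. It is *exact* if $\Delta=0$.

A Lipschitz model class is the special case with $k=1$, no seed, no dependence on $t$, and uniformly Lipschitz maps $s\mapsto f(s,a,\xi)$.

Throughout, $X_t$ and $Y_t$ are two runs started at $x$ and $y$. They share the seed, the noises, and a fixed sequence of actions.

## 4 On the Choice of Error Measure

For an exact simulator, the laws of $X_n$ and $Y_n$ are within Wasserstein distance $K^n\|x-y\|$. That distance is the same for all exact simulators, so it says nothing about the components.

The worst-case Lipschitz constant of the components is too strict a measure. Take $\mathcal S=[0,1]$ and $0<K<1$. From $s$, move to $1$ with probability $Ks$ and to $0$ otherwise. Continuous components would almost surely be constant, so no Lipschitz model class is exact. Yet the simulator $s\mapsto\mathbf 1\{\xi\le Ks\}$ with uniform $\xi$ behaves well, since $\mathbb E|X_n-Y_n|=K^n|x-y|$. In fact, sampling by quantiles achieves the bound $K^n|x-y|$ in every one-dimensional $K$-Lipschitz MDP.

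We therefore study the typical size of $\|X_n-Y_n\|$. Our upper and lower bounds both hold with probability at least $0.9$, so rare discontinuities do not affect them.

## 5 Limiting the Compounding Error

Rescale so that $\mathcal S$ has diameter at most $1$. A *random tree* is a sequence of nested partitions. The first is $\mathcal P_0=\{\mathcal S\}$. For $j\ge1$, $\mathcal P_j$ refines $\mathcal P_{j-1}$ by an independent partition from Fact 1 with $r=2^{-j}$. Let $Q_j(s)$ be the cell of $s$ in $\mathcal P_j$, and define
$$\tau(u,v):=\inf\{2^{-j}:Q_j(u)=Q_j(v)\}\ \ge\ \|u-v\|.$$

The first lemma converts Wasserstein distance into tree distance at a cost of $\sqrt d$.

**Lemma 1.** For each tree, there are jointly defined random points $Z_\mu\sim\mu$, one for each distribution $\mu$ on $\mathcal S$, such that, averaging also over the tree,
$$\mathbb E\,\tau(Z_\mu,Z_\nu)^{1/2}\le\big(C\sqrt d\;W(\mu,\nu)\big)^{1/2}.$$

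The second shows that runs which start close in tree distance incur no further dimension factor, for as long as the simulator remembers the start.

**Lemma 2.** Fix a tree and a $K$-Lipschitz MDP. There is an exact simulator that uses the whole history of the run and satisfies $\mathbb E\|X_t-Y_t\|\le6K^t\,\tau(x,y)$ for all $t\ge0$, all $x,y$, and all action sequences.

**Theorem 1.** For every $K$-Lipschitz MDP and every $k\ge1$, there is an exact simulator with context $k$ such that, for all $n,x,y$ and all action sequences,
$$\Big(\mathbb E\|X_n-Y_n\|^{1/2}\Big)^2\le(C\sqrt d)^{\lceil n/(k+1)\rceil}K^n\,\|x-y\|.$$
In particular, with probability at least $0.9$, $\|X_n-Y_n\|$ is at most $100$ times the right side.

*Proof.* Divide time into blocks of $k+1$ steps. The seed holds an independent tree for each block.

Consider a block starting at time $t$. Its first step outputs $Z_{T(\cdot\mid X_t,a_t)}$ from Lemma 1. Its other $k$ steps run the simulator of Lemma 2 from $X_{t+1}$, with the same tree. The last of these steps is taken at time $t+k$, when the context still includes time $t+1$. So the simulator is exact and has context $k$.

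For $0\le j\le k$, Jensen's inequality and Lemma 2 give
$$\mathbb E\|X_{t+1+j}-Y_{t+1+j}\|^{1/2}\le(6K^j)^{1/2}\;\mathbb E\,\tau(X_{t+1},Y_{t+1})^{1/2}.$$
The tree of this block is independent of $(X_t,Y_t)$. By Lemma 1, the right side is at most
$$\big(6C\sqrt d\,K^{j+1}\big)^{1/2}\;\mathbb E\|X_t-Y_t\|^{1/2}.$$
Iterating over blocks proves the first claim. The second follows from Markov's inequality. ∎

Lemma 1 is a tree form of the correlated sampling of Kleinberg and Tardos (2002) and Charikar (2002). Gluing optimal couplings along a tree, as in Lemma 2, is also a standard device (see Archer et al., 2004).

The closest result is due to Li and Anantharam (2019). They couple all distributions on $\mathbb R^d$ at once, with optimal loss $\Theta(d^{q/2})$ for the cost $\|\cdot\|^q$, $0<q<1$. Using their coupling at each step gives the growth factor $O(K\sqrt d)$. Alternating the two couplings lowers this to $O(Kd^{1/4})$ even when $k=1$.

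## 6 Unavoidable Compounding Error

We now show that Theorem 1 is optimal. Fix a large $d$, take $b,m,H,\mathcal C$ from Fact 4, and let $\Sigma=H\mathbb F_2^m$ be the set of syndromes. Put $w=8b$ and $\ell=9b$. We pad vectors of $\mathbb R^m$ with zeros to place them in $\mathbb R^d$.

The environment alternates two operations.

- *Lifting* replaces a syndrome by a uniformly random preimage. It has Lipschitz constant $O(1)$, but a simulator must send most nearby pairs of syndromes to distance $\Omega(\sqrt d)$.
- *Mixing* turns a distant pair back into a random nearby pair of syndromes. It has Lipschitz constant $O(1/\sqrt d)$.

Together they contract distributions by $O(1/\sqrt d)$ while the two runs stay apart. Each round can fail with constant probability, so we use several levels that restore one another's separation.

### 6.1 Lifting and Mixing

**Lemma 3.** There is a kernel $\mathcal L$ from $\mathbb R^d$ to $\mathbb R^m$ such that $\mathcal L(Hx)$ is uniform on $x+\mathcal C$ for every $x\in\mathbb F_2^m$. For all $z,z'\in\mathbb R^d$, samples from $\mathcal L(z)$ and $\mathcal L(z')$ can be coupled to lie within $C\|z-z'\|$ of each other.

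A *sparse noise* is a string in $\mathbb F_2^m$ with independent Bernoulli$(w/m)$ bits, conditioned on having weight at most $2w$.

**Lemma 4.** Let $I$ be a finite set, and let $g,g':\Sigma^I\to(\mathbb F_2^m)^I$ satisfy $Hg(s)_j=Hg'(s)_j=s_j$ for all $s$ and $j$. For $j\in I$, let $z_j=r_j+e_j$ and $z'_j=r_j+e'_j$. Here the $r_j$ are uniform, the $e_j,e'_j$ are sparse noises, and all are independent. Then
$$\Pr\Big(\big|g(Hz)_j-g'(Hz')_j\big|<\frac m{2b}\ \text{ for all } j\in I\Big)\le64^{-|I|}.$$

Fix $L\ge1$. A *configuration* is a tuple $v=(v_0,\dots,v_L)$ of *levels* $v_j\in\mathbb R^d$, with norm $\|v\|_*^2=\sum_j9^{-j}\|v_j\|^2$. We define two kinds of kernel on configurations.

**Lift** keeps $v_0$ and replaces each $v_j$ with $j\ge1$ by an independent sample from $\mathcal L(v_j)$.

**Mix**$_\theta$ depends on a *table* $\theta=(\pi,z_1,\dots,z_L)$. Identify the first $m$ coordinates with $\mathbb Z_m$, and let $\pi$ be a permutation of them. For $J\in\mathbb Z_m$ and $h\ge1$, define the window
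$$\Pi(J,h)=\big(\pi(J+1),\dots,\pi(J+\min\{\ell h,m\})\big).$$
The *key* $\sigma_j(v,J)$ lists the entries of $v_i$ in the window $\Pi(J,j+2-i)$, for $i=0,\dots,\min\{j+1,L\}$. Each $z_j$ maps binary keys to $\mathbb F_2^m$, and any two of its values differ in at most $4w$ positions.

By Fact 4, the map $\sigma\mapsto Hz_j(\sigma)$ is $\sqrt{4wb}$-Lipschitz on binary keys. We extend it to real keys by Kirszbraun's theorem. Fix distinct codewords $\omega_J\in\mathcal C$ for $J\in\mathbb Z_m$. The kernel $\mathrm{Mix}_\theta$ draws $J$ uniformly and outputs
$$M_{\theta,J}(v)=\big(\omega_J,\ Hz_1(\sigma_1(v,J)),\ \dots,\ Hz_L(\sigma_L(v,J))\big).$$

The next lemma bounds the Lipschitz constants and stores all levels in the ternary digits of one point of $\mathbb R^d$. Its constants do not depend on $L$.

**Lemma 5.** For the Wasserstein distance induced by $\|\cdot\|_*$, $\mathrm{Lift}$ is $C$-Lipschitz and each $\mathrm{Mix}_\theta$ is $(C/\sqrt d)$-Lipschitz. There are also a $(1/\sqrt d)$-Lipschitz map $\mathrm{Enc}$ from configurations to the unit ball of $\mathbb R^d$, and a $6\sqrt d$-Lipschitz map $\mathrm{Dec}$ from $\mathbb R^d$ to configurations, such that $\mathrm{Dec}(\mathrm{Enc}(v))=v$ for every binary $v$.

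In a *random table*, $\pi$ is uniform and $z_j(\sigma)=r_j+e_{j,\sigma}$. The $r_j$ are uniform, the $e_{j,\sigma}$ are sparse noises, and all choices are independent.

A *selection* is a map $F$ that sends each $u\in\mathcal C\times\Sigma^L$ to a point in the support of $\mathrm{Lift}(u)$.

For $v,v'\in(\mathbb F_2^m)^{L+1}$, the *front* $\phi(v,v')$ is the least $j$ with $|v_j-v'_j|\ge m/(2b)$. If there is no such $j$, the front is $L+1$. A small front means that the configurations are far apart.

**Lemma 6.** Suppose $\phi=\phi(v,v')\le L$. Fix $J$ and a selection $F$, and draw a random table $\theta$. The front $\phi^+$ of $F(M_{\theta,J}(v))$ and $F(M_{\theta,J}(v'))$ satisfies
$$\mathbb E\,2^{\phi^+}\le\tfrac34\,2^\phi+3.$$

### 6.2 The Lower Bound

**Theorem 2.** There are absolute constants $c>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, $K>0$, and $k,p\ge1$. Put
$$n=p(k+1),\qquad\Lambda=(c\sqrt d)^pK^n,$$
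and let $0<\varepsilon\le\min\{1,K^k\}/\max\{1,\Lambda\}$. There are a $K$-Lipschitz MDP on the unit ball of $\mathbb R^d$ with finitely many actions, and states with $0<\|x-y\|\le\varepsilon$, such that every exact simulator with context $k$ has an action sequence for which
$$\Pr\big(\|X_n-Y_n\|\ge c\,\Lambda\,\varepsilon\big)\ge0.9.$$

When $c\sqrt d\,K^{k+1}>1$, the largest allowed $\varepsilon$ is exponentially small in $n$, while the final distance $c\min\{1,K^k\}$ does not depend on $n$.

*Proof.* **The MDP.** Set $L=10+\lceil\log_2p\rceil$. Given a kernel on configurations and scales $\alpha,\beta\in(0,1]$, define an action as follows. At state $s$, apply the kernel to $\mathrm{Dec}(s/\alpha)$, obtain $v$, and move to $\beta\,\mathrm{Enc}(v)$.

By Lemma 5, there is an absolute constant $C_1\ge3^{11}b$ such that this action has Lipschitz constant at most $C_1\beta/\alpha$ for Lift, and at most $C_1\beta/(\alpha\sqrt d)$ for $\mathrm{Mix}_\theta$. The *idle* action moves $s$ to the projection of $Ks$ onto the ball.

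Let $c=C_1^{-2}$ and $\alpha_i=(c\sqrt d\,K^{k+1})^i\,\varepsilon/C_1$. For $i=1,\dots,p$, cycle $i$ consists of the following $k+1$ actions:

1. $\mathrm{Mix}_{\theta_i}$, from scale $\alpha_{i-1}$ to scale $\alpha_{i-1}K\sqrt d/C_1=C_1\alpha_i/K^k$;
2. $k-1$ idle actions, ending at scale $C_1\alpha_i/K$;
3. Lift, from that scale to scale $\alpha_i$.

Each action is $K$-Lipschitz. The condition on $\varepsilon$ makes every scale at most $1$. The MDP contains these actions for all tables, of which there are finitely many.

Let $v^0=0$ and $v'^0=(\omega,0,\dots,0)$ for a nonzero $\omega\in\mathcal C$. Take $x=\alpha_0\mathrm{Enc}(v^0)$ and $y=\alpha_0\mathrm{Enc}(v'^0)$. Then $0<\|x-y\|\le\alpha_0\le\varepsilon$.

**One cycle.** Fix an exact simulator with context $k$, and draw $\theta_1,\dots,\theta_p$ as independent random tables. After $i$ cycles, the runs are almost surely at $\alpha_i\mathrm{Enc}(v^i)$ and $\alpha_i\mathrm{Enc}(v'^i)$ for some $v^i,v'^i\in(\mathbb F_2^m)^{L+1}$. Let $\phi_i$ be their front, so $\phi_0=0$.

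Condition on the seed and on the tables and noises of the first $i$ cycles. Suppose $\phi_i\le L$, and write $\theta=\theta_{i+1}$. The mixing step takes the runs to $M_{\theta,J}(v^i)$ and $M_{\theta,J'}(v'^i)$ for some $J$ and $J'$. By exactness, $J$ is uniform for each value of $\theta$. Hence $J$ is independent of $\theta$.

At the lifting step, the mixing action and its noise have left the context. All states in the context are determined by the output of the mixing step. Both runs therefore apply the same map $F$ to that output, and $F$ depends only on the seed and on noise drawn after mixing. By exactness, $F$ is almost surely a selection. Moreover, $\theta$ is independent of $(J,F)$.

If $J'=J$, then $\phi_{i+1}$ is the front $\phi^+$ of Lemma 6. If $J'\ne J$, then level $0$ holds distinct codewords, and $\phi_{i+1}=0$. In both cases $\phi_{i+1}\le\phi^+$. So the conditional mean of $2^{\phi_{i+1}}$ is at most $\frac342^{\phi_i}+3$.

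**All cycles.** Let $G_i$ be the event that $\phi_0,\dots,\phi_{i-1}\le L$, and let $u_i=\mathbb E[2^{\phi_i}\mathbf 1_{G_i}]$. Leaving one unit of slack for later use, we have
$$u_0=1,\qquad u_{i+1}\le\tfrac34u_i+4.\tag{1}$$
Thus $u_i\le16$ for all $i$. By Markov's inequality,
$$\Pr(\phi_p\ge10)\le\sum_{i<p}\Pr(G_i,\ \phi_i=L+1)+\Pr(G_p,\ \phi_p\ge10)\le\frac{16p}{2^{L+1}}+\frac{16}{2^{10}}<0.1.\tag{2}$$
If $\phi_p\le9$, then Lemma 5 and $m\ge d/b$ give
$$\|X_n-Y_n\|\ge\alpha_p\,\frac{3^{-9}\sqrt{m/(2b)}}{6\sqrt d}\ge\frac{\alpha_p}{3^{11}b}\ge c\Lambda\varepsilon.$$
This has probability at least $0.9$ on average over the tables, and hence for some fixed choice of tables. ∎

### 6.3 Markov Reward Processes

The proof hides the table in an action that the simulator later forgets. The same growth occurs with a single action, so knowing the whole action sequence would not remove it.

**Theorem 3.** Take $d,K,k,n,c,\Lambda$ as in Theorem 2. There is a $K$-Lipschitz Markov chain on a finite subset of $\mathbb R^{d+1}$ such that every exact simulator with context $k$ has states $x\ne y$ with
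$$\Pr\Big(\max_{t\le n}\|X_t-Y_t\|\ge c\,\Lambda\,\|x-y\|\Big)\ge0.9.$$

*Proof.* **The chain.** A state is a *tag* together with a point reachable at time $t$ in the construction of Theorem 2. The tag records $t$. At the start of a cycle, it also records a list of $N$ tables $\theta^1,\dots,\theta^N$.

From such a state, the chain draws a uniform index $\nu$, applies the mixing action with table $\theta^\nu$, and replaces the list by $\nu$. Idle steps keep $\nu$. The lifting step replaces $\nu$ by a fresh list of independent random tables. After time $n$, the chain moves to the origin and stays there.

We store tags in the extra coordinate. Let $\kappa=\min\{K,1\}/3$. Choose finite sets $U_0,\dots,U_n$ of positive numbers, with one number for each tag of the given time. Choose them successively so that $U_{t+1}\subset(0,\kappa g_t]$, where $g_t$ is half the least gap in $U_t\cup\{0\}$. Rescale the ball of Theorem 2 to radius $\kappa g_n$.

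States with equal tags satisfy the Lipschitz condition, since we may couple their new tags to be equal. Suppose two states have different tags and the earlier one has time $t$. They are at distance at least $g_t$, and their successors are within $3\kappa g_t\le Kg_t$. So the chain is $K$-Lipschitz.

**The runs.** Start from the two points of Theorem 2 with one common random list. If the tags of the runs ever differ, their distance is at least $2g_n$. This exceeds $c\Lambda\|x-y\|$, because $\Lambda\varepsilon\le1$. It remains to bound the probability that the tags always agree and $\phi_p\ge10$.

Add to $G_i$ the requirement that the tags agree at all times before $i(k+1)$. Condition on everything before the step that produces time $i(k+1)$, or on the seed alone when $i=0$. This determines $G_i$.

Under this conditioning, the new list of the first run is i.i.d. It may be correlated with the pair $V=(v^i,v'^i)$, but $V$ takes at most $4^{d(L+1)}$ values. Independence of the tables and the chain rule for mutual information give
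$$\sum_{j=1}^NI(\theta^j;V)\le2d(L+1).$$
The first run's next pair $(\nu,J)$ is uniform and independent of the past. If the tags keep agreeing, both runs use the same selection $F$, which depends only on the seed, $\nu$, and later noise.

By Pinsker's and Jensen's inequalities, the joint law of $\theta^\nu$ and $(V,\nu,J,F)$ is within total variation $\sqrt{d(L+1)/N}$ of a law in which $\theta^\nu$ is an independent random table. Choose $N$ so that this is at most $2^{-L-1}$. Since $2^{\phi^+}\le2^{L+1}$, the bound from Lemma 6 increases by at most $1$.

So (1) still holds, and the computation (2) bounds the remaining probability by $0.1$. Finally, fix a suitable initial list by averaging. ∎

Several ingredients come from metric embedding theory. Khot and Naor (2006) used cosets of good codes as hard instances for transportation distance. Khot and Vishnoi (2005) used hypercontractivity to rule out good choices of coset representatives, and Lemma 4 follows that argument. Gopalan, Vadhan and Zhou (2014) showed that local testability is equivalent to the coset space embedding well in $\ell_1$. That connection lets us index the cosets by Euclidean states.

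Earlier obstructions to coupling concern a single step. Lavenant (2019) showed that a Lipschitz map into Wasserstein space need not lift to random maps of equal energy. The lower bound of Li and Anantharam (2019) is for the family of all distributions, which is not indexed by the state space. Neither result shows that a loss must recur at every step, and Theorem 1 shows that the full one-step loss does not.

Diaconis and Freedman (1999) derive stability of a chain from maps that contract on average, and Jost, Kell and Rodrigues (2015) give conditions for regular representations to exist. Hinrichsen, Weitz and Domany (1997) proposed asking, for lattice models, whether perturbations spread under every implementation. To our knowledge, no sharp growth rate or dependence on context length was known.

## 7 Context Length, Model Error and Value Error

In this section $d\ge d_0$, and $C$ and $c$ are the constants of Theorems 1 and 2.

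Call a simulator *stable* if there is $B<\infty$ such that $\Pr(\|X_n-Y_n\|\le B\|x-y\|)\ge1/2$ for all $n,x,y$ and all action sequences.

**Corollary 1.** Let $K<1$. Let $k^*$ be the least $k$ for which every $K$-Lipschitz MDP in $\mathbb R^d$ has a stable exact simulator with context $k$. Then
$$\frac{\log(c\sqrt d)}{\log(1/K)}\ \le\ k^*+1\ \le\ \max\Big\{2,\ \Big\lceil\frac{\log(C\sqrt d)}{\log(1/K)}\Big\rceil\Big\}.$$

*Proof.* If $C\sqrt d\,K^{k+1}\le1$, Theorem 1 gives stability with $B=100C\sqrt d$. If $c\sqrt d\,K^{k+1}>1$, take the union over $p$ of the action sets in Theorem 2. This is a single $K$-Lipschitz MDP on the ball. It has no stable exact simulator with context $k$, because $\Lambda\to\infty$ as $p\to\infty$. ∎

Multi-step models have been proposed as a remedy for compounding error (Asadi et al., 2019). Corollary 1 identifies a benefit of looking across several steps that persists when the one-step model is perfect.

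We next consider approximate models. When $K<1$, the argument of Asadi et al. (2018, Theorem 1) bounds the $n$-step Wasserstein error of a $\Delta$-accurate model by $\Delta/(1-K)$. Along individual rollouts, errors of the same size can compound exponentially. To see this, take $\varepsilon=\Delta$ in the next statement.

**Corollary 2.** In the MDP of Theorem 2, take any $\Delta$-accurate simulator with context $k$. There are an action sequence and a *disturbed* run, which starts within $\varepsilon$ of $x$ and is displaced after each step by a vector of mean norm at most $\Delta$, with the following property. With probability at least $0.45$, at time $n$ it is at distance at least $c\Lambda\varepsilon/2$ from the undisturbed run from $x$ with the same noise.

*Proof.* After each step, move the output along an optimal coupling to a sample from $T(\cdot\mid X_t,a_t)$. The corrected simulator is exact and has context $k$. Its runs from $x$ and $y$ are disturbed runs of the original simulator.

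For the action sequence of Theorem 2, they end at least $c\Lambda\varepsilon$ apart with probability at least $0.9$. On that event, one of them is at least half this distance from the undisturbed run. So one of the two has the stated property. ∎

Finally, suppose that rewards are bounded and $1$-Lipschitz in the state. Let $G(x)$ be the sampled $\gamma$-discounted return of a fixed action sequence from $x$. If $\gamma K<1$, then $\mathbb EG$ is Lipschitz with constant $1/(1-\gamma K)$. Paired comparisons of rollouts depend on $G$ itself, which has a different threshold.

**Corollary 3.**

(a) If $\gamma K(C\sqrt d)^{1/(k+1)}<1$, the simulator of Theorem 1 satisfies $\mathbb E|G(x)-G(y)|^{1/2}\le B\|x-y\|^{1/2}$, with $B$ depending only on $d,k,K,\gamma$.

(b) If $\gamma K(c\sqrt d)^{1/(k+1)}>1$, there is a $K$-Lipschitz MDP with the following property. For every exact simulator with context $k$ and every $B$, some action sequence and some $x\ne y$ satisfy $\Pr\big(|G(x)-G(y)|\ge B\|x-y\|\big)\ge1/6$.

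*Proof.* For (a), use $|G(x)-G(y)|^{1/2}\le\sum_n\gamma^{n/2}\|X_n-Y_n\|^{1/2}$ and sum the bounds of Theorem 1.

For (b), take the union over $p$ of the MDPs in Theorem 2, with zero rewards. For each $u\in\{\pm d^{-1/2}\}^d$, add an action that pays $\langle u,s\rangle$ and moves to the origin. Follow the sequence from Theorem 2 by one such action, and then by idle actions.

For uniform $u$, the Paley–Zygmund inequality gives $|\langle u,z\rangle|\ge\|z\|/(2\sqrt d)$ with probability at least $3/16$. So for some $u$, the returns differ by at least $c\gamma^n\Lambda\varepsilon/(2\sqrt d)$ with probability at least $0.9\cdot\frac3{16}>\frac16$. By assumption, $\gamma^n\Lambda\to\infty$ as $p\to\infty$. ∎

## 8 Conclusion

Stable dynamics need not have stable components. With context $k$, the best guaranteed growth factor for a perturbation is $K\cdot\Theta(\sqrt d)^{1/(k+1)}$. Greater accuracy does not remove the dimension factor, while a context logarithmic in $d$ reduces it to a constant.

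These results are worst-case, concern fixed action sequences, and do not address computational cost. The simulator of Theorem 1 also uses a seed and a clock. For one-step models with neither, our lower bound and the coupling of Li and Anantharam place the optimal factor between $\Omega(Kd^{1/4})$ and $O(Kd^{1/2})$. Closing that gap remains open.

## Appendix

**Proof of Lemma 1.** Give every node $Q$ of the tree an independent exponential variable $\eta_Q$. For a distribution $\mu$, descend from the root, always choosing the child that minimizes $\eta_Q/\mu(Q)$. By Fact 2, the path has the law of $(Q_j(U))_j$ for $U\sim\mu$. Its cells therefore almost surely meet in a single point $Z_\mu$, which has law $\mu$.

Let $D_j=\sum_{Q\in\mathcal P_j}|\mu(Q)-\nu(Q)|$, and let $(U,V)$ be an optimal coupling of $\mu$ and $\nu$, independent of the tree. Summing Fact 1 over the first $j$ partitions gives
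$$\mathbb ED_j\le2\Pr\big(Q_j(U)\ne Q_j(V)\big)\le C\sqrt d\;2^j\,W(\mu,\nu).$$
Given the tree, Fact 2 bounds the probability that the two paths first differ at depth $j$ by
$$\sum_{\substack{P\in\mathcal P_{j-1}\\ \mu(P)\nu(P)>0}}\mu(P)\sum_{Q\subset P}\Big|\frac{\mu(Q)}{\mu(P)}-\frac{\nu(Q)}{\nu(P)}\Big|\ \le\ D_j+D_{j-1}\ \le\ 2D_j,$$
where $Q$ ranges over the children of $P$. On that event, $\tau(Z_\mu,Z_\nu)=2^{1-j}$. Hence
$$\mathbb E\,\tau(Z_\mu,Z_\nu)^{1/2}\le\sum_{j\ge1}2^{(1-j)/2}\min\big\{1,\ C\sqrt d\,2^jW(\mu,\nu)\big\}.$$
Split the sum where the two terms of the minimum cross. Both parts are geometric series bounded by a constant times $(\sqrt d\,W(\mu,\nu))^{1/2}$. ∎

**Proof of Lemma 2.** For each cell $Q\in\mathcal P_j$, choose $s_Q\in\mathcal S$ within $2^{-j}$ of every point of $Q$. For $j\ge1$, the lexicographically first state nearest to the center that defines $Q$ will do.

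We run a chain $Z_Q^t$ from $s_Q$ at every node, using the common noise. At each time, the root moves according to $T$. Then, going down the tree, a child $Q$ of $P$ draws $Z_Q^{t+1}$ given $Z_P^{t+1}$ from an optimal coupling of $T(\cdot\mid Z_P^t,a_t)$ and $T(\cdot\mid Z_Q^t,a_t)$. Given the past, each node makes a correct transition, and
$$\mathbb E\big[\|Z_Q^{t+1}-Z_P^{t+1}\|\ \big|\ \text{past}\big]\le K\|Z_Q^t-Z_P^t\|.\tag{3}$$

For the start state $x$, call the history at time $t$ *regular* if $\sum_j\|Z^t_{Q_{j+1}(x)}-Z^t_{Q_j(x)}\|<\infty$ and $X_t=\lim_jZ^t_{Q_j(x)}$. The history at time $0$ is regular.

On a regular history, output $X_{t+1}=\lim_jZ^{t+1}_{Q_j(x)}$. By (3), this limit exists almost surely and in $L^1$, and the next history is almost surely regular. The conditional law of the output is $\lim_jT(\cdot\mid Z^t_{Q_j(x)},a_t)=T(\cdot\mid X_t,a_t)$. On any other input, use an arbitrary exact sampler. The simulator is therefore exact.

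Iterating (3) gives
$$\mathbb E\|X_t-Z^t_{Q_j(x)}\|\le K^t\sum_{i\ge j}\big(2^{-i}+2^{-i-1}\big)=3K^t2^{-j}.$$
If $Q_j(x)=Q_j(y)$, then $\mathbb E\|X_t-Y_t\|\le6K^t2^{-j}$. Take the infimum over such $j$. ∎

**Proof of Lemma 3.** A codeword acts on $\mathbb R^m$ by reflecting the coordinates in its support about $1/2$. This is an isometry that fixes $o=(\frac12,\dots,\frac12)$ and acts on binary strings by addition.

It suffices to construct a $C$-Lipschitz map $\Phi$ from $\mathbb R^d$ to the space of orbits, with $\Phi(Hx)=x+\mathcal C$. We then let $\mathcal L(z)$ apply a uniform codeword to a point of $\Phi(z)$. To couple $\mathcal L(z)$ and $\mathcal L(z')$, apply the same codeword to closest representatives of the two orbits. The construction of $\Phi$ localizes the minimax problem used in the classical proof of Kirszbraun's theorem.

*Charts.* Put $r_0=\sqrt m/(12b)$. Given $s_0=Hx_0$, its *chart* is the set of $s\in\Sigma$ with $\|s-s_0\|\le4r_0$, that is, with $|s-s_0|\le m/(9b^2)$. By Fact 4, each such $s$ has a unique preimage $x_s$ with $|x_s-x_0|\le m/(9b)$.

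Let $s,s'$ be in the chart. Some preimage of $s'$ is within Hamming distance $b|s-s'|\le2m/(9b)$ of $x_s$. It is within $4m/(9b)$ of $x_{s'}$, so it equals $x_{s'}$. With $\beta=b+1$, the points $q_s=(x_s,s)\in\mathbb R^{m+d}$ therefore satisfy
$$\|q_s-q_{s'}\|^2\le\beta\|s-s'\|^2.\tag{4}$$

*Extension within a chart.* Define
$$h_s(q,z)=\|q-q_s\|^2-32\beta\|z-s\|^2.$$
Let $q(z)$ minimize the strictly convex function $q\mapsto\max_sh_s(q,z)$, where $s$ ranges over the chart. Call $s$ *active* if it attains the maximum. A point is the minimizer exactly when it is a convex combination of the $q_s$ that are active at that point.

Write $q=q(z)=\sum_s\lambda_sq_s$ and $q'=q(z')=\sum_s\lambda'_sq_s$ in this way. Since the weights are supported on active indices,
$$0\le\sum_s(\lambda_s-\lambda'_s)\big[h_s(q,z)-h_s(q',z')\big]=-2\|q-q'\|^2+64\beta\Big\langle z-z',\ \sum_s(\lambda_s-\lambda'_s)s\Big\rangle.$$
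The last sum is the second component of $q-q'$. Hence $\|q-q'\|\le32\beta\|z-z'\|$.

*Independence of the chart.* Let $\delta=\delta(z)$ be the distance from $z$ to $\Sigma$, attained at $s_1$. Suppose that the chart contains $N(z)=\{s\in\Sigma:\|z-s\|\le2\delta\}$.

By (4), $\|q_s-q_{s_1}\|^2\le4\beta\|z-s\|^2$ for each $s$ in the chart. So $\max_sh_s(q_{s_1},z)\le0$, and minimality gives $\|q(z)-q_{s_1}\|^2\le32\beta\delta^2$. An active $s$ has $h_s(q(z),z)\ge h_{s_1}(q(z),z)\ge-32\beta\delta^2$. Therefore
$$32\beta\|z-s\|^2-32\beta\delta^2\le\|q(z)-q_s\|^2\le64\beta\delta^2+8\beta\|z-s\|^2.$$
This gives $s\in N(z)$. So $q(z)$ is also the minimizer when the maximum is taken over $N(z)$ alone.

Now consider two charts that contain $N(z)$. For $s\in N(z)$, their values of $x_s-x_{s_1}$ differ by a codeword of weight at most $4m/(9b)$, and so they agree. The preimages chosen by the two charts on $N(z)$ thus differ by one common codeword, which acts as an isometry. It follows that the orbit $\Phi_0(z)$ of the first component of $q(z)$ does not depend on the chart. This orbit lies in $[0,1]^m$, and $\Phi_0(Hx)=x+\mathcal C$.

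*Global extension.* Suppose that $\delta(z)$, $\delta(z')$ and $\|z-z'\|$ are all at most $r_0$. Then the chart around a point of $\Sigma$ nearest to $z$ contains both $N(z)$ and $N(z')$. So $\Phi_0$ is defined wherever $\delta\le r_0$, and it is $32\beta$-Lipschitz on such pairs.

Set $\Phi(z)=o+(1-\delta(z)/r_0)(\Phi_0(z)-o)$ if $\delta(z)\le r_0$, and $\Phi(z)=\{o\}$ otherwise. Every point of $[0,1]^m$ is within $\sqrt m/2=6br_0$ of $o$. Hence $\Phi$ has constant at most $32\beta+6b$ on pairs at distance at most $r_0$, and at most $12b$ on all other pairs. ∎

**Proof of Lemma 4.** Let $A$ and $B$ be the images of $g$ and $g'$. Each has density $|\mathcal C|^{-|I|}$ in $(\mathbb F_2^m)^I$.

On the event in the lemma, the codewords $g(Hz)_j-z_j$ and $g'(Hz')_j-z'_j$ differ in fewer than $m/(2b)+4w$ positions. For large $d$ this is at most $m/b$, so they are equal. Hence some $\omega\in\mathcal C^I$ satisfies $z+\omega\in A$ and $z'+\omega\in B$.

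By Markov's inequality, the conditioning in a sparse noise has probability at least $1/2$. Removing it from all $2|I|$ noises costs a factor of at most $4^{|I|}$. Then, for each fixed $\omega$, the pair $(z+\omega,z'+\omega)$ has the law in Fact 3 with $\rho=(1-2w/m)^2$. Note that $(1-\rho)/(1+\rho)\ge w/m$. A union bound over $\omega$ bounds the probability by
$$4^{|I|}\,|\mathcal C|^{|I|}\,|\mathcal C|^{-2|I|/(1+\rho)}=\Big(4\,|\mathcal C|^{-\frac{1-\rho}{1+\rho}}\Big)^{|I|}\le\big(4\cdot2^{-w/b}\big)^{|I|}=64^{-|I|}.\qquad∎$$

**Proof of Lemma 5.** For Lift, apply the coupling of Lemma 3 at each level.

For $\mathrm{Mix}_\theta$, use the same $J$ for both inputs. A given coordinate lies in $\Pi(J,h)$ with probability at most $\ell h/m$. So
$$\mathbb E\|M_{\theta,J}(v)-M_{\theta,J}(v')\|_*^2\le\frac{4wb\ell}m\sum_{j=1}^L9^{-j}\sum_{i\le\min\{j+1,L\}}(j+2-i)\|v_i-v'_i\|^2.$$
Substituting $h=j+2-i$ bounds the right side by
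$$\frac{4wb\ell}m\Big(\sum_{h\ge1}h\,9^{2-h}\Big)\|v-v'\|_*^2.$$
Jensen's inequality and $m\ge d/b$ give the claim.

For binary $v$, put $\mathrm{Enc}(v)=\frac1{2\sqrt d}\sum_j3^{-j}v_j$, which has norm at most $3/4$. Fix a coordinate in which two binary configurations differ, and let $j$ be the first level where they do. In that coordinate, the two ternary sums differ by between $\frac123^{-j}$ and $\frac323^{-j}$. The same coordinate contributes between $9^{-j}$ and $\frac989^{-j}$ to $\|v-v'\|_*^2$. Therefore
$$\frac{\|v-v'\|_*}{6\sqrt d}\le\|\mathrm{Enc}(v)-\mathrm{Enc}(v')\|\le\frac{\|v-v'\|_*}{\sqrt d}.$$
The norm $\|\cdot\|_*$ is Euclidean, so Kirszbraun's theorem extends both Enc and its inverse Dec. Finally, compose the extension of Enc with the projection onto the unit ball. ∎

**Proof of Lemma 6.** Let $j_0=\max\{\phi-1,1\}$. We claim that $\Pr(\phi^+\ge j_0+h)\le4^{-h}$ for every $h\ge1$. This is trivial if $j_0+h>L+1$. Otherwise, let
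$$I=\{j_0+\lfloor h/2\rfloor,\ \dots,\ j_0+h-1\}\subset\{1,\dots,L\},\qquad|I|\ge h/2.$$

For each $j\in I$, the key $\sigma_j$ includes the entries of level $\phi$ in the window $\Pi(J,\lfloor h/2\rfloor+1)$. Since $\pi$ is uniform, this window is a uniformly random set of coordinates. It either contains all $m$ coordinates or has size at least $\ell h/2$. The strings $v_\phi$ and $v'_\phi$ differ in at least $m/(2b)$ positions. So the window misses all of them with probability at most $e^{-\ell h/(4b)}\le8^{-h}$.

Condition on a permutation $\pi$ for which the window does not miss, and on the functions $z_j$ for $j\notin I$. For each $j\in I$, the two keys differ. The corresponding pairs of values of $z_j$ therefore have the joint law in Lemma 4.

All levels outside $I$ of the two mixed configurations are now fixed. Restricting $F$ to the levels in $I$ gives two fixed maps $g$ and $g'$ as in Lemma 4. The event $\phi^+\ge j_0+h$ implies the event in that lemma, whose probability is at most $64^{-|I|}\le8^{-h}$. Since $2\cdot8^{-h}\le4^{-h}$, the claim follows.

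Consequently,
$$\mathbb E\,2^{\phi^+}\le2^{j_0}\Big(1+\sum_{h\ge1}2^{h-1}4^{-h}\Big)=\tfrac32\,2^{j_0}.$$
This equals $\frac342^\phi$ if $\phi\ge2$, and it equals $3$ if $\phi\le1$. ∎
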